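# Tight Bounds on the Adaptivity Gain in Machine Teaching: The Case of Rectangles and Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher who watches a student revise her beliefs may need fewer examples than one who plans the whole lesson in advance. Chen, Singla, Mac Aodha, Perona and Yue (2018) proved this for version space learners with local preferences. For unions of two rectangles, they showed that the ratio of non-adaptive to adaptive teaching cost can be $\Omega(k/\log k)$, where $k$ is the area of the initial hypothesis. We determine the largest ratio for the same class and the same learner: on the $n\times n$ grid it is $\Theta(k+n/\log n)$, for all $2\le k\le n^2$. In particular, there are tasks on which 12 examples and one bit of feedback suffice, while a teacher without feedback must label a constant fraction of the grid. We also show that their additive $\Omega(n)$ gain for the planar lattice is tight. In dimension $d$, the largest ratio is $\Theta(d)$ and the largest difference is $\Theta(d^2n)$.

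## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis chooses labeled examples that lead a learner to it. The *adaptivity gain* measures how much shorter the lesson becomes when the teacher can observe the learner's intermediate hypotheses.

Chen et al. [1] studied this gain for learners who always hold a consistent hypothesis and prefer small revisions. Their main theorem concerns two classes. For 2-Rec, the unions of at most two rectangles, the ratio of the optimal costs can be $\Omega(|h_0|/\log|h_0|)$, where $|h_0|$ is the area of the initial hypothesis. For Lattice, a navigation problem on a planar grid of side $n$, the difference can be $\Omega(n)$.

Their logarithm comes from a binary search, which consults the learner after every example. In this paper, we show that neither the logarithm nor the repeated feedback is needed. We leave the learner's preference function unchanged and construct tasks on which the adaptive cost is at most 12 and the non-adaptive cost is at least $|h_0|/20$. The ratio is then as large as $\Omega(n^2)$ on the $n\times n$ grid, which is the largest order possible for any class on $n^2$ instances. We also prove upper bounds that hold for all tasks, and so determine the order of the gain for both classes.

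## 2 Related Work

**Models of version space learners.** Goldman and Kearns [2] allow the learner to pick any consistent hypothesis, and Gao et al. [3] give her a fixed preference order. Feedback is useless in both models [1]. Local preferences, which depend on the current hypothesis, were introduced in [1]. Mansouri et al. [4] place these models in one framework and compare the best preference functions in different families. We instead compare two teachers for one given preference function.

**Teaching with and without feedback.** Balbach and Zeugmann studied feedback for learners with restricted mind changes [5] and for randomized learners [6]. Interaction is also used to teach learners whose hypothesis class is unknown [7]. These models differ from ours. Local preferences have since been applied to temporal logic formulas [8] and to the verification of teaching algorithms on Lattice [9]. We know of no earlier improvement of the gains in [1] for either class.

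**Ideas that we reuse.** Several ingredients come from [1]: fixing a rectangle by examples at its corners, deleting a rectangle by labeling all its cells, and blocking lattice neighbors. Their appendix also contrasts binary search with a linear scan for merging two aligned rectangles. This is the source of our $n/\log n$ term (Lemma 5). Our contributions are the constant-versus-linear separation, the matching upper bound, and the exact lattice costs.

## 3 The Teaching Model

We use the model of [1].

### 3.1 The Teaching Domain

Let $\mathcal H$ be a class of Boolean functions on a finite set $\mathcal X$. We identify each function with its set of positive instances. A *task* consists of an initial hypothesis $h_0$ and a target $h^*\ne h_0$. To *reveal* an instance is to present it with the label given by $h^*$.

### 3.2 Model of the Learner

The learner has a preference function $\sigma:\mathcal H\times\mathcal H\to\mathbb R_+$. Let $\mathcal H_t$ be the set of hypotheses consistent with the first $t$ examples. She updates by
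$$h_{t+1}\in\arg\min_{h\in\mathcal H_{t+1}}\sigma(h;h_t),$$
and may break ties arbitrarily.

### 3.3 Model of the Teacher and the Objective

The teacher knows $\sigma$ and the task. Its cost is the number of examples until $h_t=h^*$, in the worst case over the learner's choices. An *adaptive* teacher sees each $h_t$, whereas a *non-adaptive* teacher fixes its sequence beforehand. We denote the optimal costs by $C_{\rm ad}$ and $C_{\rm na}$. Always $1\le C_{\rm ad}\le C_{\rm na}\le|\mathcal X|$.

## 4 The Size of the Adaptivity Gain

In this section, we recall the two classes and state our results.

### 4.1 Unions of Two Rectangles

**Example 1 (2-Rec).** The instances are the cells of an $n\times n$ grid. The subclass $\mathcal H^1$ consists of the nonempty axis-parallel rectangles. The subclass $\mathcal H^2$ consists of the *pairs*: unions of two rectangles that are *separated*, meaning that a row or a column lies strictly between them.

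The learner moves as few rectangle edges as she can. She also has two shortcuts from $\mathcal H^2$ to $\mathcal H^1$, a deletion and a merge. Appendix B states these rules precisely.

Let $G(n,k)$ be the maximum of $C_{\rm na}/C_{\rm ad}$ over the 2-Rec tasks with $|h_0|\le k$.

**Theorem 1.** *For $n\ge3$ and $2\le k\le n^2$,*
$$G(n,k)=\Theta\!\left(k+\frac{n}{\log n}\right),$$
*with absolute constants. Moreover, for all integers $s\ge1$, $m\ge2$ and $n\ge\max\{8s+7,\,2m+2\}$, there is a task with $|h_0|=(12s+8)m$ such that*
$$C_{\rm ad}\le12\qquad\text{and}\qquad C_{\rm na}\ge sm\ge|h_0|/20.$$
*The adaptive teacher for this task uses one bit of feedback.*

The proof is in Appendix C. Its main step is a strategy that lets the learner defeat every short fixed sequence, in whatever order the examples come.

### 4.2 Lattices

**Example 2 (Lattice).** Hypotheses and instances are indexed by the nodes of $\{0,\dots,n-1\}^d$. Only positive examples are allowed: revealing a node other than the target removes exactly that node from the version space. The learner moves to a remaining node at least $\ell_1$ distance. Among such nodes she prefers larger coordinates, which we formalize as a larger coordinate sum. The class in [1] is the case $d=2$.

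**Theorem 2.** *Let $n,d\ge2$. Every Lattice task whose endpoints are at $\ell_1$ distance $\rho$ satisfies $\rho\le C_{\rm ad}\le C_{\rm na}\le2d\rho$. For the task from $(0,\dots,0)$ to $(n-1,\dots,n-1)$,*
$$C_{\rm ad}=d(n-1)\qquad\text{and}\qquad C_{\rm na}=\binom{d+1}{2}(n-1).$$
*Hence the largest ratio is $\Theta(d)$ and the largest difference is $\Theta(d^2n)$.*

The proof is in Appendix D. In the plane, the order $\Omega(n)$ in [1] therefore cannot be improved.

## 5 Adaptive Teaching with One Bit of Feedback

In this section, we describe the task and the teacher behind the second part of Theorem 1.

### 5.1 The Teaching Task

We write cells as (column, row), and all intervals are sets of integers. Put $w=2s+2$ and $W=4s+3$. Translate the grid so that it contains $[-W,W]\times[-m-1,m]$. The target is $T$ and the initial hypothesis is the pair $(A_0,B_0)$, where
$$T=[-w,w]\times\{0\},\qquad A_0=[-w+2,w-2]\times[-m-1,-2],\qquad B_0=[-W,W]\times[1,m].$$
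For $s=1$ and $m=2$, the task looks as follows.

```
row  2   B B B B B B B B B B B B B B B
row  1   B B B B B B B B B B B B B B B
row  0   . . . T T T T T T T T T . . .
row -1   . . . . . . . . . . . . . . .
row -2   . . . . . A A A A A . . . . .
row -3   . . . . . A A A A A . . . . .
```

### 5.2 The Teaching Algorithm

> **Algorithm 1: One-bit adaptive teaching**
>
> 1. Reveal $(-w+1,1)$. Observe whether the left edge of the upper rectangle is now at least $w$. If so, reveal $(w-1,1)$ and reflect the coordinate system by $x\mapsto-x$.
> 2. Reveal $(w+1,0)$, $(-w,-1)$, $(-w,0)$.
> 3. Reveal $(-w+2,1)$, $(-w+2,0)$, $(-w+2,-1)$, $(-w,1)$, $(-w+1,0)$.
> 4. Reveal $(w,0)$, $(-w-1,0)$.

Stage 1 cuts the upper rectangle. Stage 2 draws the surviving piece onto one end of $T$. Stage 3 draws the lower rectangle next to it and triggers a merge, and Stage 4 corrects the endpoints.

The feedback tells the teacher which end of $T$ to use. Against a fixed sequence, the learner can arrange that one rectangle absorbs all positive examples, while the other stays on cells that are never revealed.

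## 6 Conclusions

We determined the order of the adaptivity gain for both classes of [1]. For a learner who moves as few edges as possible, one bit of feedback can replace a constant fraction of all available examples. For Lattice, the largest ratio lies between $(d+1)/2$ and $2d$, and we leave its exact value open.

## A Structure of the Appendices

Appendix B specifies the 2-Rec learner. Appendix C proves Theorem 1 through four lemmas, and Appendix D proves Theorem 2.

## B Preferences for 2-Rec

The *edges* of $[a,b]\times[c,d]$ are the numbers $a$ (left), $b$ (right), $c$ (bottom) and $d$ (top). The distance between two rectangles is the number of edges in which they differ. The distance between two pairs is the sum of these distances under the better of the two matchings. A *split* is a pair obtained from a rectangle by removing one interior row or column.

We need only the following part of the preference structure in [1, Appendix F.1].

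- **(P1)** The learner keeps a consistent hypothesis.
- **(P2)** From $\mathcal H^1$, she stays in $\mathcal H^1$ whenever it has a consistent member.
- **(P3)** From an inconsistent pair, she takes a consistent *shortcut* if there is one. If one rectangle is a single cell, then keeping just one of the two rectangles is a shortcut (*deletion*). If the pair is a split, then its bounding box is a shortcut (*merge*).
- **(P4)** If no shortcut is consistent but some pair is, her permitted moves are exactly the consistent pairs at least distance.

After a positive example that contradicts a pair, no deletion is consistent. After a negative example that contradicts a pair, no merge is consistent.

**Retreats.** Suppose that neither rectangle is a single cell, and that a negative example $z$ falls in the rectangle $R$. Let $K\subseteq R$ be a rectangle that avoids $z$ and contains all revealed positive cells of $R$. Then $z$ lies beyond some edge of $K$. Moving the corresponding edge of $R$ onto that edge gives a consistent pair at distance 1, which (P4) permits. We call this move a *retreat towards $K$*.

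## C Proof of Theorem 1

We begin with the two costs of the task in §5.1.

**Lemma 3.** *Algorithm 1 teaches $T$ with at most 12 examples.*

**Proof.** The four stages use at most $2+3+5+2=12$ examples. We follow the learner through them.

*Stage 1.* The learner moves one edge of $B_0$ to exclude $(-w+1,1)$. If the new left edge is at least $w$, the extra example does not move her, and the reflection leaves $T$ and $A_0$ unchanged. After this stage, $(-w+1,1)$ has been revealed in the current coordinates. The hypothesis is $(A_0,B)$, where $B$ has one of three forms:

- (i) $B=[-W,b]\times[1,m]$ with $b\le-w$;
- (ii) $B=[-W,W]\times[c,m]$ with $c\ge2$;
- (iii) $B=[a,W]\times[1,m]$ with $-w+2\le a\le w-1$.

Since $m\ge2$, the rectangle $B$ is not a single cell.

*Stage 2.* The first two examples do not move the learner. The third, $p=(-w,0)$, is positive, and she has no shortcut.

If $B$ is to cover $p$, its bottom edge must change. Its right edge must also change unless it equals $-w$: in (i) to reach $p$, and in (ii) and (iii) to avoid $(w+1,0)$. In (iii), its left edge must change as well. The rectangle $[-W,-w]\times[0,m]$ makes only these changes and forms a consistent pair with $A_0$. So covering $p$ by $B$ costs at most 2 in (i) and (ii), and 3 in (iii).

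If $A_0$ is to cover $p$, its left and top edges must change. So must its bottom edge, because $(-w,-1)$ is negative. This costs at least 3. At cost exactly 3, the new rectangle contains $[-w,w-2]\times\{0\}$ and $B$ is unchanged. In (iii) these two rectangles are not separated, so there the cost is at least 4.

Thus in every case the learner keeps $A_0$ and changes only the forced edges of $B$. The top edge remains $m$, so the negative cell $(-w+1,1)$ forces the right edge to be $-w$. The upper rectangle is now
$$B_1=[l,-w]\times[0,m]\qquad\text{for some }l\le-w.$$

*Stage 3.* The example $(-w+2,1)$ does not move the learner. Each of the next three examples admits no shortcut and exactly one consistent pair at distance 1.

- At $(-w+2,0)$, the rectangle $B_1$ cannot extend to the right, because of $(-w+1,1)$. So the top edge of $A_0$ rises, and it stops at 0 because of $(-w+2,1)$.
- At $(-w+2,-1)$, the bottom edge of that rectangle moves to 0.
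- At $(-w,1)$, the top edge of $B_1$ moves to 0.

The hypothesis is now the split formed by $[l,-w]\times\{0\}$ and $[-w+2,w-2]\times\{0\}$. The positive example $(-w+1,0)$ causes a merge.

*Stage 4.* By (P2), the learner remains in $\mathcal H^1$. Her final rectangle contains $(\pm w,0)$ and avoids $(\pm(w+1),0)$ and $(-w,\pm1)$. It is therefore $T$. ∎

**Lemma 4.** *For the task in §5.1, $C_{\rm na}\ge sm$.*

**Proof.** Fix a sequence of fewer than $sm$ examples. We construct a permitted run that never leaves $\mathcal H^2$.

Let $p=(x,0)$ be the first positive example. By symmetry, assume $x\le0$. If there is no positive example, then "before $p$" refers to the whole sequence, and Step 1 alone gives the run.

A *refuge* is a set of two horizontally adjacent cells, neither of which occurs anywhere in the sequence. The block $[1,2s]\times[-m-1,-2]\subseteq A_0$ is tiled by $sm$ horizontal dominoes, so it contains a refuge $D$.

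Some row $y\in[1,m]$ contains fewer than $s$ examples. The intervals $[-W,-w-2]$ and $[w+2,W]$ have $2s$ elements each. So row $y$ has a refuge $D^-$ in the first interval and a refuge $D^+$ in the second. Let $K$ be the smallest segment of row $y$ that contains both.

**Step 1: before $p$.** All examples are negative. The lower rectangle always retreats towards $D$. The upper rectangle behaves as follows.

- Suppose some example before $p$ lies in $K$. Retreat towards $K$ until the first such example. It lies to the left of $D^+$, so move the left edge to that of $D^+$. Afterwards, retreat towards $D^+$.
- Suppose no example before $p$ lies in $K$, but some lie in $B_0$. If the first of them has column at most $w$, move the left edge to that of $D^+$, and afterwards retreat towards $D^+$. Otherwise move the right edge to $w$, and afterwards retreat towards the part of $K$ in columns at most $w$.
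- If no example before $p$ lies in $B_0$, do nothing.

Both rectangles always contain a refuge, so neither is a single cell. Each move reaches a consistent pair at distance 1 and is therefore permitted.

Just before $p$, the hypothesis is $(A,B)$ with $D\subseteq A\subseteq A_0$, and $B\subseteq B_0$ has one of three types:

- *distant:* $D^+\subseteq B$, and the left edge of $B$ is at least $w+2$;
- *aligned:* $D^-\subseteq B$, and the right edge of $B$ is $w$;
- *intact:* $B=B_0$.

**Step 2: safe pairs.** Call a consistent pair $(R,Q)$, with $R=I\times J$, *safe* if it satisfies the following conditions.

- **(S1)** $|R\cap T|\ge2$. Either $R$ lies in rows $\ge0$ and $Q$ in rows $<0$, or $R$ lies in rows $\le0$ and $Q$ in rows $>0$.
- **(S2)** $Q$ is separated from the segment $(I\cup[-w,w])\times\{0\}$.
- **(S3)** $Q$ contains a refuge $E$ such that either (a) both columns of $E$ are columns of $R\cap T$, or (b) $E$ has no column in $[-w,w]$, and $Q$ has all of the columns $[-w,w]$ or none of them.

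We claim that from a safe pair, the learner can answer the next example with a safe pair. It suffices to consider examples that contradict her hypothesis.

At a negative example in $R$, she retreats towards $R\cap T$. At a negative example in $Q$, she retreats towards $E$. Neither move changes $R\cap T$. In case (b), a retreat towards $E$ keeps all columns that $Q$ has in $[-w,w]$ or removes them all. So the pair stays safe.

Now let $q\notin R$ be positive. No deletion is consistent. If the pair is a split, then $R$ and $Q$ have the same columns, since their rows differ. Their bounding box then misses $q$. Hence no shortcut is consistent.

The rectangle $Q$ cannot cover $q$ at distance 1. It would have to extend vertically to row 0, so it would already have the column of $q$. By (S3), it would then share a column with $R\cap T$, and the extension would intersect $R$.

Let $I'$ be the smallest interval containing $I$ and the column of $q$. If there is a consistent pair at distance 1, it extends $R$ sideways, so $(I'\times J,Q)$ is also consistent. Otherwise the learner takes $(I'\times\{0\},Q)$. This has distance at most 2, and it is consistent because $I'\times\{0\}\subseteq R\cup T$.

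In both cases, (S1) and (S2) show that the two rectangles are separated, so the result is a nearest consistent pair. It is safe because $R\cap T$ has grown and $I'\cup[-w,w]=I\cup[-w,w]$. This proves the claim.

**Step 3: the move at $p$.** It remains to show that the learner can answer $p$ with a safe pair. She has no shortcut, because neither rectangle is a single cell and rows $-1$ and $0$ both lie between them. The pair $(T,A)$ is consistent, so (P4) applies.

Let $(A',B')$ be a nearest consistent pair, labeled according to an optimal matching with $(A,B)$. We find a safe pair that is no farther from $(A,B)$. Write $A=[a_1,a_2]\times[a_3,a_4]$ and put $I=[\min\{a_1,x\},a_2]$. Since $D\subseteq A$ and $x\le0$, the interval $I\subseteq[-w,w]$ contains $x$ and both columns of $D$.

*Case 1: $p\in A'$.* The top edge of $A$ must change, and so must its left edge if $x<a_1$. If no other edge of $A$ changes, let $R=I\times[a_3,0]\subseteq A'$. Otherwise let $R=I\times\{0\}\subseteq T$. In either case, $R$ is consistent and is no farther from $A$ than $A'$ is.

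If $B$ is distant or misses row 1, let $Q=B$. Otherwise $B$ contains $D^-$ and the cell $(x,1)$. This cell is adjacent to $p$, so $B'\ne B$. In that case, obtain $Q$ from $B$ by moving the right edge to $-w-2$.

The pair $(R,Q)$ is no farther than $(A',B')$. It is safe, with (S3b) holding for $D^+$ or $D^-$.

*Case 2: $p\in B'$.* Let $B''=[l,r]\times[0,t]$ be the part of $B'$ in rows $\ge0$. The bottom edge of $B$ changes in both $B'$ and $B''$, so they are equally far from $B$.

Any consistent rectangle $R\supseteq[x,w]\times\{0\}$ with bottom edge 0 gives a safe pair $(R,A)$, with (S3a) holding for $D$. If $r\ge w$, take $R=B''$. If $r<w$, then the right edge of $B$ has changed, and we use the type of $B$.

- If $B$ is intact, take $R=[l,w]\times[0,\min\{t,m\}]$. It lies in $B''\cup T\cup B_0$, which contains no revealed negative cell. It changes no more edges of $B$ than $B''$ does.
- If $B$ is aligned, take $R=[l,w]\times\{0\}\subseteq B''\cup T$. Compared with $B''$, it restores the right edge of $B$ and changes at most one further edge, the top.
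- If $B$ is distant, then $B''$ changes the left, right and bottom edges. The pair $(I\times\{0\},B)$ is safe as in Case 1, and its distance is at most 3.

Thus the learner can enter a safe pair at $p$. By Step 2, she can stay in safe pairs until the sequence ends, and so never reaches $T$. ∎

*Remark.* We read the requirement in [1] that edges do not overlap as excluding contact at a corner. The separation also holds if such contact is allowed. Widen $A_0$ to the columns $[-w+1,w-1]$. The proof of Lemma 4 is unchanged. Stages 1 and 2 still produce $(A_0,B_1)$, since the conflict in form (iii) is now a shared side. Revealing $(-w-1,0)$ and $(-w,1)$ shrinks $B_1$ to one cell. Revealing a cell of $A_0$ then deletes $A_0$, and $(w,0)$ finishes the task.

The next lemma formalizes the merging argument sketched in [1, Appendix F].

**Lemma 5.** *Let $n\ge3$, let $h^*=[1,n]\times\{1\}$, and let $h_0$ consist of its two end cells. Then $C_{\rm na}\ge n-2$ and $C_{\rm ad}\le\lfloor\log_2(n-2)\rfloor+1$.*

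**Proof.** Suppose the hypothesis is $h^*$ minus an interior gap of $g$ cells. Only examples in the gap move the learner. If $g=1$, such an example causes a merge into $h^*$. If $g\ge2$, the permitted moves lengthen one segment over the example and leave a nonempty gap on one side of it.

Revealing a middle cell therefore leaves a gap of at most $\lfloor g/2\rfloor$ cells, which gives the adaptive bound. If a fixed sequence omits a cell of the initial gap, the learner can keep that cell in the gap throughout. ∎

We now show that no task has a gain of larger order than these two constructions.

**Lemma 6.** *For every 2-Rec task, either $C_{\rm na}\le|h_0|+O(1)$, or there is $g\in[1,n]$ with $C_{\rm na}\le g+6$ and $C_{\rm ad}\ge\lfloor\log_2g\rfloor+1$.*

**Proof.** A *guard* of a rectangle is a cell outside it that shares a side with one of its corner cells. Throughout, we skip any cell that falls outside the grid.

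If $h^*\in\mathcal H^2$, reveal the corners and guards of both its rectangles, at most 24 cells. A rectangle containing a corner of each would contain a guard, and guards are negative. A consistent hypothesis must therefore use one rectangle for each set of corners. The guards force it to equal $h^*$.

Now let $h^*=T\in\mathcal H^1$. Two opposite corners and four guards leave $T$ as the only consistent member of $\mathcal H^1$. By (P2), it suffices to bring the learner into $\mathcal H^1$ and append these six examples. So let $h_0=(P,Q)$ be a pair. In analyzing a sequence below, we may assume that she takes no shortcut early, since a shortcut already achieves this aim.

*Case 1: one rectangle, say $Q$, misses $T$.* Reveal all cells of $Q$. While this rectangle has more than one cell, a one-edge move is available, and every such move shrinks it. Once it is a single cell, revealing that cell deletes it. Thus $C_{\rm na}\le|h_0|+6$.

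In the remaining cases, both rectangles meet $T$. After transposing if necessary, exactly $g\ge1$ columns lie between them, and these are columns of $T$. After naming the rectangles in each case, we reflect so that $Q$ is on the right.

A known pair of this kind can be *trimmed* with $O(1)$ examples. First reveal the corners of $P\cap T$ and $Q\cap T$. Then, for each side on which a rectangle sticks out of $T$, reveal a guard of its intersection with $T$ on that side. The only consistent one-edge move places that edge on the boundary of $T$. The result is $(P\cap T,Q\cap T)$.

*Case 2: one rectangle, say $Q$, lacks a row of $T$.* Trim the pair. Fix a column of $P$ and a column of $Q$, and in each reveal the cells just above and below $T$. Vertical extensions must now stay inside $T$. Reveal the following positive cells. Each is already covered or can be covered by the stated one-edge move.

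1. If some rows lie between $P$ and $Q$, take the one next to $Q$ and reveal its cell in the fixed column of $P$. Since $Q$ would need two edges, $P$ extends. From now on no row lies between the rectangles, so neither can extend sideways into a column of the other.
2. Reveal the top and bottom cells of $T$ in the fixed column of $P$. Then $P$ acquires all rows of $T$.
3. Reveal the cell two columns to the left of $Q$, in a row of $T$ that $Q$ lacks. Again $Q$ would need two edges. So $P$ reaches this column, and it can go no farther.
4. Reveal the top and bottom cells of $T$ in the fixed column of $Q$. Then $Q$ acquires all rows of $T$.

The pair is now a split inside $T$, and one example in the gap merges it. All these examples can be chosen in advance, so $C_{\rm na}=O(1)$.

*Case 3: both rectangles have all rows of $T$, and one, say $Q$, has a further row.* In that row, reveal the negative cell immediately to the left of $Q$. Then reveal a cell of $T$ two columns to the left of $Q$. The negative cell prevents $Q$ from covering it by one edge, so $P$ reaches exactly this column. Trimming now gives a split inside $T$, and one example merges it. Again $C_{\rm na}=O(1)$.

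*Case 4: both rectangles have exactly the rows of $T$.* Reveal the $g$ cells between them in one row. Until a merge occurs, each move extends one rectangle into the gap and leaves the gap nonempty. A merge must therefore occur, and $C_{\rm na}\le g+6$.

Suppose first that one rectangle, say $P$, meets $T$ in a single cell, while $Q\not\subseteq T$. Trim $P$ to that cell and reveal a cell of $Q\setminus T$. This causes a deletion, so $C_{\rm na}=O(1)$.

Otherwise, let the learner answer any adaptive teacher as follows.

- At a negative example in one of her rectangles, she retreats towards its intersection with $T$.
- At an uncovered positive example outside the gap, she extends the nearer rectangle just far enough.
- At an example in a gap of current width $g'\ge2$, she extends one rectangle just far enough, choosing it so that at least $\lfloor g'/2\rfloor$ columns of the gap remain.

These moves preserve the rows, never shrink an intersection with $T$, and never add a cell outside $T$. So whenever one rectangle sticks out of $T$, both have at least two cells. No shortcut is consistent at any of these steps, and each move has distance 1, so all of them are permitted.

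She leaves $\mathcal H^2$ only at an example in a gap of width 1. Hence $C_{\rm ad}\ge\lfloor\log_2g\rfloor+1$. ∎

**Proof of Theorem 1.** In §5.1, $|h_0|=(4s+1)m+(8s+7)m=(12s+8)m\le20sm$. Lemmas 3 and 4 therefore give the second statement.

For $k\ge225$, choose $s=\lfloor\sqrt k/15\rfloor$ and $m=4s$. Then $\max\{8s+7,2m+2\}\le15s\le n$ and $|h_0|\le80s^2\le k$. It follows that $G(n,k)\ge s^2/3=\Omega(k)$. For $k<225$, the bound $G(n,k)\ge1$ suffices.

Lemma 5 gives $G(n,k)=\Omega(n/\log n)$ for every $k\ge2$. Finally, Lemma 6 gives $G(n,k)=O(k+n/\log n)$. ∎

## D Proof of Theorem 2

We first prove the bounds that hold for all tasks.

**Lemma 7.** *If $h_0$ and $h^*$ are at distance $\rho$, then $C_{\rm ad}\ge\rho$ and $C_{\rm na}\le2d\rho$.*

**Proof.** When the learner moves from $v$ to $v'$, every node closer to $v$ than $v'$ has been removed. Join the successive positions of a successful run by shortest paths. This gives a walk from $h_0$ to $h^*$ on which every node except $h^*$ is removed. The walk has at least $\rho$ distinct such nodes.

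For the upper bound, fix a shortest path. At each step, remove all neighbors of the current node except the next path node, and then remove the current node. This takes at most $2d$ examples, removes no later path node, and forces the intended move. ∎

Write $|v|$ for the coordinate sum of $v$, which we call its *level*. Put $L=d(n-1)$.

**Lemma 8.** *For the task from $(0,\dots,0)$ to $(n-1,\dots,n-1)$, we have $C_{\rm ad}=L$ and $C_{\rm na}=\binom{d+1}2(n-1)$.*

**Proof.** An adaptive teacher that always removes the current node raises the learner by one level per example. Together with Lemma 7, this gives $C_{\rm ad}=L$.

A non-adaptive teacher can raise the coordinates to $n-1$ one after another. When $i$ coordinates are below $n-1$, it removes the $i-1$ unwanted neighbors on the next level, and then the current node. The total cost is $(n-1)\sum_{i=1}^d i$.

For the lower bound, let $Z$ be the set of nodes in a sequence that succeeds on every run, and fix one run. For $1\le\ell\le L-1$, consider its first move $v\to v'$ with $|v|<\ell\le|v'|$. Let
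$$U=\{u:\ u\ge v\text{ coordinatewise and }|u|=\ell\}.$$

We claim that $U\subseteq Z$. Every $u\in U$ satisfies
$$\|u-v\|_1=\ell-|v|\le|v'|-|v|\le\|v'-v\|_1.$$
If $u\notin Z$, then $u$ is available, so both inequalities are equalities. Thus $u$ ties with $v'$ in both distance and level. The learner could move to $u$ and remain there, which contradicts the success of the sequence.

Next we bound $|U|$. Let $S=\{i:v_i<n-1\}$. Since $|v|\le\ell-1$,
$$|S|\ge\left\lceil\frac{L-\ell+1}{n-1}\right\rceil.$$
Fix $u\in U$, and put $P=\{i:u_i>v_i\}$ and $Q=\{i:u_i<n-1\}$. Both sets are nonempty, because $|v|<\ell<L$, and their union is $S$. The nodes $u-e_i+e_j$ with $i\in P$, $j\in Q$ and $i\ne j$ are distinct members of $U\setminus\{u\}$. Therefore
$$|U|\ge1+|P||Q|-|P\cap Q|\ge|P|+|Q|-|P\cap Q|=|S|.$$

The origin also belongs to $Z$. Summing over the levels gives
$$|Z|\ge1+\sum_{\ell=1}^{L-1}\left\lceil\frac{L-\ell+1}{n-1}\right\rceil=\sum_{j=1}^{L}\left\lceil\frac{j}{n-1}\right\rceil=\binom{d+1}{2}(n-1).\qquad∎$$

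**Proof of Theorem 2.** Lemmas 7 and 8 give the stated costs. The corner task has ratio $(d+1)/2$ and difference $\binom d2(n-1)$. By Lemma 7 and $\rho\le d(n-1)$, every task has ratio at most $2d$ and difference at most $2d^2(n-1)$. ∎
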